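# Instability of ADMM-GAMP at Accurate Fixed Points in High-SNR Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-GAMP was proposed by Rangan, Fletcher, Schniter and Kamilov as a convergent replacement for generalized approximate message passing (GAMP). Its guarantees cover strictly convex, smooth penalties, and simulations suggested that it is also stable for sparse priors. This paper shows that the guarantees cannot be extended to the standard sparse model, even for i.i.d. matrices. We consider a Bernoulli-Gaussian prior of sparsity $\rho$, a measurement ratio $\delta>\rho$ with $\delta\ne\rho+1/2$, and Gaussian noise of small fixed variance $\sigma^2$. A fixed point is called accurate if its squared error and reported variance are $O(\sigma^2)$ per component. With high probability in large dimension, accurate fixed points exist, and at every one of them the ADMM inner loop has linearly many eigenvalues of magnitude $\Theta(\ln(1/\sigma))$. The full algorithm converges to an accurate fixed point only from a Lebesgue-null set of initial states. This holds for every damping schedule in $[0,1)$ when the matrix has random signs, and for every such schedule of bounded period when it is Gaussian. For large $\delta$, all fixed points are accurate.

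## I. Introduction

Suppose that a sparse vector $x^\circ\in\mathbb R^n$ is to be recovered from
$$y=Ax^\circ+\sigma w,\qquad w\sim\mathcal N(0,\mathbf I_m),\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and the prior are known. Approximate message passing (AMP) and its generalization GAMP [2], [3] estimate the posterior means and variances. For large i.i.d. matrices their behavior is predicted by state evolution [4], but for other matrices they may diverge [5], [6].

The fixed points of GAMP are critical points of a large-system-limit Bethe free energy (LSL-BFE) [7], [8]. Rangan, Fletcher, Schniter and Kamilov [1] used this fact to design ADMM-GAMP. Its inner loop applies the alternating direction method of multipliers (ADMM) to a linearized LSL-BFE, and its outer loop updates the linearization with damping parameters $\theta^t$. For strictly convex, smooth penalties, [1] shows linear convergence of the inner loop for every $A$, and descent of the outer loop for small $\theta^t$. The experiments in [1] use a Bernoulli-Gaussian prior, which lies outside this theory, and report stable behavior. The first of them uses an i.i.d. Gaussian matrix. Whether a constant damping parameter suffices is left open there.

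Our main result is that ADMM-GAMP is unstable in the model of that first experiment once the noise is small enough, unless $\delta=\rho+1/2$. Here $\rho$ is the sparsity and $\delta=\lim m/n$. The LSL-BFE has a local minimum whose error is of the order of the noise, but every fixed point of this quality repels the iteration. Damping does not help: we cover all schedules for random sign matrices and all schedules of bounded period, including constant ones, for Gaussian matrices. For $\delta<\rho+1/2$, relaxing the ADMM step does not stabilize the inner loop either.

Several earlier works are related. A different alternating minimization of the LSL-BFE is studied in [9]. Themelis and Patrinos [10] give step-size ranges for non-convex Douglas-Rachford splitting and ADMM, and show their tightness by counterexamples. Park et al. [11] prove convergence to stationarity for ADMM with a posterior-mean denoiser under a step-size restriction. Small examples of nonconvergence appear in [12], [13]. In these negative results, the problem and the penalty parameter are chosen to cause failure. Here the instance is a typical sample from a correctly specified model, the penalties are the variances that the algorithm itself computes, and the statement covers all accurate fixed points at once. We know of no earlier proof that ADMM-GAMP fails on a random ensemble.

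The passage from instability to null sets follows the stable-manifold approach of [15]. For arbitrary schedules we combine it with the small-gain principle [16].

## II. The Model and the ADMM-GAMP Iteration

### A. Model

The components of $x^\circ$ are i.i.d. with law $p_x$: zero with probability $1-\rho$, and $\mathcal N(0,1)$ otherwise. We assume $0<\rho<1$ and $m/n\to\delta>\rho$. The entries of $A$ are i.i.d., either $\mathcal N(0,1/m)$ (the *Gaussian* ensemble) or uniform on $\pm1/\sqrt m$ (the *sign* ensemble). The variables $A,x^\circ,w$ are independent. We write
$$S_{ij}=A_{ij}^2,\qquad L=\ln(1/\sigma^2).$$
"With high probability" means with probability tending to one as $n\to\infty$, with $\sigma$ fixed. As in [1], "$.$" and "$./$" denote componentwise multiplication and division.

### B. The Iteration

Given a scalar $r$ and a variance $\tau$, put
$$u=\frac r{\sqrt{\tau(1+\tau)}},\qquad \ell=\ln\Big(1+\frac1\tau\Big)+2\ln\frac{1-\rho}\rho,\qquad \pi=\frac1{1+e^{(\ell-u^2)/2}}.$$
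The input estimation function and its slope are
$$g_x(r,\tau)=\frac{\pi r}{1+\tau},\qquad d=\partial_rg_x=\frac{\pi+\pi(1-\pi)u^2}{1+\tau}.\tag{2}$$
The output estimation function is $g_z(p,\tau)=(\sigma^2p+\tau y_i)/(\sigma^2+\tau)$, with slope $d_z=\sigma^2/(\sigma^2+\tau)$. We set $x=g_x(r,\tau_r)$, $\tau_x=\tau_r.d$ and $\tau_z=\tau_p.d_z$.

The *state* of ADMM-GAMP consists of $\omega=(r;p)$ and $\gamma=(1./\tau_r;1./\tau_p)$, and lies in $\Omega=\mathbb R^{n+m}\times(0,\infty)^{n+m}$. Let $B=[\mathbf I;A]$, $\Gamma=\operatorname{Diag}(\gamma)$ and $g=(g_x;g_z)$. The dual variables produced by one step of [1, Algorithm 3] equal $\gamma.(g-\omega)$. After eliminating them, that step reads
$$\begin{aligned}v^+&=(B^T\Gamma B)^{-1}B^T\Gamma(2g-\omega),\\ \gamma^+&=(1-\theta)\gamma+\theta\,(\Phi_r;\Phi_p),\\ \omega^+&=Bv^+-\gamma.(g-\omega)./\gamma^+,\end{aligned}\tag{3}$$
where $\Phi_p=1./(S\tau_x)$ and $\Phi_r=S^T(\Phi_p-\tau_z.\Phi_p.\Phi_p)$. The *inner loop* is the case $\theta=0$. A *schedule* is a sequence $(\theta^t)$ in $[0,1]$. An orbit that leaves $\Omega$ is regarded as not converging.

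### C. Fixed Points and the LSL-BFE

A *fixed point* is a state fixed by (3) for all $\theta$. Equivalently, $g_z=Ax$ and
$$(r-x)./\tau_r=\sigma^{-2}A^T(y-Ax),\qquad \tau_p=S\tau_x,\qquad 1./\tau_r=S^T\big(1./(\sigma^2+\tau_p)\big).\tag{4}$$
After minimization over the output beliefs, the LSL-BFE is, up to a constant,
$$F(b)=\sum_j\mathrm{KL}(b_j\|p_x)+\frac{\|y-Ax\|^2}{2\sigma^2}+\frac12\sum_i\ln\Big(1+\frac{(S\tau_x)_i}{\sigma^2}\Big),\tag{5}$$
where $x$ and $\tau_x$ are the means and variances of the product belief $b$; see [8]. Define
$$\mathcal E=\|x-x^\circ\|^2+\mathbf 1^T\tau_x .$$
A fixed point is *$K$-accurate* if $\mathcal E\le K\sigma^2n$. Up to the constant, this is the accuracy of an estimator that knows the support.

## III. Instability Analysis for the Bernoulli-Gaussian Prior

### A. Accurate Fixed Points

We first check that the LSL-BFE has good minima to offer.

**Theorem 1.** There are $K_0,\sigma_0>0$, depending on $\rho$ and $\delta$, such that for $\sigma\le\sigma_0$ the following hold with high probability in both ensembles.

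(a) $F$ attains its minimum over $\{\mathcal E\le K_0\sigma^2n\}$ at a belief with $\mathcal E<K_0\sigma^2n$. This local minimum corresponds to a $K_0$-accurate fixed point.

(b) If $\delta\ge\delta_0$, where $\delta_0$ depends only on $\rho$, then every fixed point is $K_0$-accurate.

*Proof:* See Appendix B. ∎

For Gaussian designs, local minima of this free energy are studied in much greater depth in [14]. We need only the coarse statement above.

### B. Instability of the ADMM Inner Loop

The inner-loop analysis of [1] requires slopes in $[\epsilon,1-\epsilon]$. By (2), the slope is about $L/4$ at the detection threshold $u^2=\ell$. Only a small fraction of the components can be near this threshold, so some fixed point might conceivably avoid it altogether. The next lemma excludes this.

**Lemma 1.** Fix $K$. There are $c,\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and with high probability in both ensembles, every $K$-accurate fixed point has the following properties.

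(a) With $\tau=\sigma^2+\mathbf 1^T\tau_x/m$, we have $\tau_{r_j}=(1+o(1))\tau$ and $\tau_{p_i}=(\rho/\delta+O(\sigma^c))\tau$, uniformly in $i,j$.

(b) The vector $\varpi_j=\pi_j(1-\pi_j)(1+u_j^4)$ satisfies $\|\varpi\|=O(\sigma^c\sqrt n)$.

(c) At least $cn\sigma/\sqrt L$ components have $d_j\ge L/6$.

*Proof:* See Appendix C. ∎

**Theorem 2.** Fix $K$ and assume $\delta\ne\rho+1/2$. There are $c,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the following holds with high probability in both ensembles. At every $K$-accurate fixed point, the Jacobian $T=\partial\omega^+/\partial\omega$ of the inner loop has at least $cn\sigma/\sqrt L$ real eigenvalues, counted with multiplicity, of magnitude at least $cL$ and with the sign of $\rho+\frac12-\delta$. All eigenvalues have magnitude at most $L$, and the non-real ones satisfy $|\lambda-\frac12|<\sqrt L$.

*Proof:* See Appendix D. ∎

Thus the spectral radius is $\Theta(L)$, and it grows without bound as the noise decreases. When $\delta<\rho+1/2$, the eigenvalues found are positive. The relaxed update $\omega\mapsto(1-s)\omega+s\omega^+$ is then also unstable, for every $s>0$.

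### C. Nonconvergence under Damping

The outer loop feeds the variances back into the means. Theorem 2 alone does not exclude that this feedback stabilizes the system, particularly if it varies with time.

**Theorem 3.** Fix $K$ and an integer $N$, and assume $\delta\ne\rho+1/2$. In the sign ensemble, call every schedule admissible. In the Gaussian ensemble, call a schedule admissible if it is periodic with period at most $N$. There is $\sigma_0=\sigma_0(\rho,\delta,K)>0$ such that, for $\sigma\le\sigma_0$ and with high probability, the following hold for all admissible schedules.

(a) Every $K$-accurate fixed point has a neighborhood $U$ such that, for each $t_0$, the states at time $t_0$ whose orbits remain in $U$ form a Lebesgue-null set.

(b) If $\theta^t<1$ for all $t$, the initial states whose orbits converge to a $K$-accurate fixed point form a Lebesgue-null subset of $\Omega$.

*Proof:* See Appendix E. ∎

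Constant damping has period one, and a double loop with a fixed number of inner iterations and a fixed outer damping is also periodic.

**Corollary 1.** Let $\delta\ge\max(\delta_0,2)$ and let $\sigma$ be small enough. With high probability, for every admissible schedule with $\theta^t<1$ and $\sum_t\theta^t=\infty$, the orbit of almost every initial state has no limit in $\Omega$.

*Proof:* Since $\sum_t\theta^t=\infty$, a limit must satisfy $\gamma=(\Phi_r;\Phi_p)$, and is then a fixed point by (3). Apply Theorems 1(b) and 3(b). ∎

## IV. Relationship to GAMP

For the Gaussian ensemble, AMP with posterior-mean denoising follows the state evolution $\tau_{t+1}=\sigma^2+\mathrm{mmse}(\tau_t)/\delta$ [4]. Let $\delta_*=\sup_\tau\mathrm{mmse}(\tau)/\tau$. Then $\delta_*<1$, because $\mathrm{mmse}(\tau)\le\rho\tau/(\rho+\tau)$ and the ratio tends to $\rho$ as $\tau\to0$ [17]. For $\delta>\delta_*$, it follows that $\limsup_t\tau_t\le\sigma^2/(1-\delta_*/\delta)$.

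So ADMM-GAMP is unstable in a regime where the unmodified method reaches error $O(\sigma^2)$. The two statements use different orders of limits: state evolution takes $n\to\infty$ first, while Theorem 3 concerns $t\to\infty$ on a fixed large instance.

## Conclusions

The convergence theory of ADMM-GAMP does not extend to the Bernoulli-Gaussian prior, even for i.i.d. matrices. The obstruction comes from the components at the detection threshold. At an accurate fixed point the ADMM penalties equal the variances in (4), so they cannot be tuned to accommodate these components.

The result has limits. We have not made $\sigma_0$ explicit, so it does not contradict the 30 dB experiments in [1]. It concerns exact least-squares steps and excludes the line $\delta=\rho+1/2$. It does not say that a nonconvergent orbit has large error. Finally, the null sets are taken in the full state space, which includes the dual variables. They may contain a prescribed initialization, such as one with zero duals, although any random perturbation of the state that has a density avoids them almost surely.

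## Appendix A: Preliminaries

Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $\rho,\delta,K$ and may change between lines. We take $\sigma$ small and then $n$ large. The notation $O_\sigma(\cdot)$ allows dependence on $\sigma$, and $o(1)$ refers to $n\to\infty$.

**Scalar estimates.** For all $\tau>0$,
$$(r-g_x)/\tau=g_x+(1-\pi)r/\tau.\tag{6}$$
Suppose $\sigma^2/2\le\tau\le C\sigma^2$, so that $\ell=L+O(1)$. Using $\pi\le e^{(u^2-\ell)/2}$ and $1-\pi\le e^{(\ell-u^2)/2}$, we obtain:

- **(D1)** $0<d\le L$, $\ \varpi\lesssim L^2$, and $(1-\pi)|u|\lesssim\sqrt L$.
- **(D2)** If $\big||u|-\sqrt\ell\big|\le1/(2\sqrt L)$, then $|u^2-\ell|\le2$, so $\pi(1-\pi)\ge e/(1+e)^2$ and $d\ge L/6$.
- **(D3)** If $u^2\le aL$, then $\pi\lesssim\sigma^{1-a}$. If $|g_x|\ge\sigma^{3/4}/2$, then $(1-\pi)(1+u^4)\le\sigma^2$.
- **(D4)** $|\sqrt\tau\,\partial_rd|\lesssim\varpi$, $\ |\partial_\tau(\tau d)|\lesssim1+\varpi$, and $|\sqrt\tau\,\partial_\tau g_x|\lesssim\varpi+\sigma|g_x|$.

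For (D4), use $\partial_u\pi=\pi(1-\pi)u$ and $|\tau\partial_\tau\pi|\lesssim\pi(1-\pi)(1+u^2)$.

**Typical instances.** Partition the indices into
$$I=\{j:|x_j^\circ|>\sigma^{3/4}\},\qquad W=\{j:0<|x_j^\circ|\le\sigma^{3/4}\},\qquad Z=\{j:x_j^\circ=0\}.$$
Let $A_j$ be the $j$th column, $A_I^+$ the pseudoinverse of $A_I$, and $\Pi=\mathbf I-A_IA_I^+$. Put
$$\eta=1-\frac{|I|}m,\qquad h=A_{I^c}^T\Pi w,\qquad M=A_{I^c}^T\Pi A_{I^c}-\eta\mathbf I,\qquad \zeta=A_I^+w.$$
Let $\chi$ be the root in $(0,1)$ of $\chi^2+(\delta+\rho-1)\chi-\rho$. This polynomial equals $(\delta-\rho-\frac12)/2$ at $\chi=\frac12$. Hence $2\chi-1$ has the sign of $\rho+\frac12-\delta$.

The following hold with high probability.

- **(E1)** $\|A\|\lesssim1$, $\ s_{\min}(A_I)\gtrsim1$, $\ \|w\|^2+\|x^\circ\|^2\lesssim n$, $\ |W|\lesssim\sigma^{3/4}n$, and $\eta=1-\rho/\delta+O(\sigma^{3/4})$.
- **(E2)** $\|S-\mathbf 1\mathbf 1^T/m\|\lesssim n^{-1/2}$, so the rows and columns of $S$ have norm $O(n^{-1/2})$. Uniformly in $i,j$, we have $\|A_j\|^2=1+o(1)$, $\ \sum_{j\in I}S_{ij}=1-\eta+o(1)$, and $m^{-1}\sum_i\ln(mS_{ij})\ge-2$.
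- **(E3)** $\|M_{JJ}\|^2\lesssim\epsilon\ln(e/\epsilon)$ for all $\epsilon\in[\sigma,1]$ and $J\subset I^c$ with $|J|\le\epsilon n$.
- **(E4)** $\sum_jh_j^2\,1\{h_j^2>a\eta L\}\lesssim L\sigma^an$ for each fixed $a\in(0,1)$.
- **(E5)** $\|(|\zeta|-\sigma^{-1/4}/4)_+\|\le\sigma\sqrt n$.
- **(E6)** Every interval $H\subset[-L,L]$ of length $|H|\ge1/L$ contains $\eta x_j^\circ/\sigma+h_j$ for at least $cn\sigma|H|$ indices $j\in W$.
- **(E7)** $\sum_j\big|[(\mathbf I+\frac\delta\rho A^TA)^{-1}]_{jj}-\chi\big|=o(n)$.

Items (E1) and (E2) follow from the Bai-Yin limits for extreme singular values [18], the law of large numbers, and Chernoff bounds. Note that the logarithm of a squared standard normal has mean above $-1.3$. For (E3), condition on $I$ and $A_I$, and apply the Hanson-Wright inequality [19] to $\|\Pi A_Jv\|^2$. Then take a union bound over $J$ and a net of unit vectors $v$.

Given $I,A_I,w$, the pairs $(x_j^\circ,h_j)$, $j\in I^c$, are i.i.d. with independent coordinates. Moreover, $h_j$ is subgaussian with variance proxy $\|\Pi w\|^2/m=\eta+o(1)$. This gives (E4). Also $|h_j|\le2$ with probability at least $1/2$, and $x_j^\circ$ has a density component bounded below on $[-\sigma^{3/4},\sigma^{3/4}]$. The Dvoretzky-Kiefer-Wolfowitz inequality then gives (E6).

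Given $A$ and $I$, the vector $\zeta$ is Gaussian with bounded covariance, so Gaussian concentration gives (E5). For (E7), the Schur complement formula and concentration of quadratic forms show that the diagonal entries concentrate at the solution of $1/\chi=1+\frac\delta\rho\big(1-\frac{1-\chi}\delta\big)$. This is the equation defining $\chi$.

Throughout, $\Delta=(x-x^\circ)/\sigma$.

## Appendix B: Proof of Theorem 1

**Part (a).** Constants here do not depend on $K_0\ge2$. The set $\{\mathcal E\le K_0\sigma^2n\}$ is weakly compact. On it the means are continuous and $F$ is lower semicontinuous, so a minimizer $b$ exists.

Let $k=|I|+|W|$. Take a point mass at zero for $j\in Z$, and $\mathcal N(x_j^\circ,\sigma^2)$ for the other $j$. This belief is feasible, and it shows that $F(b)\le kL/2+Cn$.

Suppose that $b$ has $\mathcal E=K_0\sigma^2n$. Write $\pi_j=b_j(\mathbb R\setminus\{0\})$, $s^2=K_0\sigma^2$ and $\lambda_0=\ln(1/s)$. The function $f(t)=\lambda_01\{t\ne0\}-(t-x_j^\circ)^2/(2s^2)$ satisfies $\mathbb E_{p_x}e^f\le1$. The variational formula for the KL divergence therefore gives
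$$\sum_j\mathrm{KL}(b_j\|p_x)\ge\lambda_0\sum_j\pi_j-n/2.$$
Also $\sum_{j\in I}(1-\pi_j)\le\sigma^{-3/2}\mathcal E=K_0\sigma^{1/2}n$, and $|W|\lesssim\sigma^{3/4}n$. Comparing with the upper bound on $F(b)$, for small $\sigma$ we get
$$\lambda_0\sum_{j\in Z}\pi_j+\frac12\|A\Delta-w\|^2+\frac12\sum_i\ln\Big(1+\frac{(S\tau_x)_i}{\sigma^2}\Big)\le\frac k2\ln K_0+Cn.\tag{7}$$

Hence $J=W\cup\{j\in Z:\pi_j>1/2\}$ has size $O(n\ln K_0/L)$. By (E1) and (E3), $s_{\min}(A_{I\cup J})\gtrsim1$. For the remaining $j\in Z$, Cauchy-Schwarz gives $x_j^2\le\pi_j(x_j^2+\tau_{x_j})$, so $x_j^2\le\tau_{x_j}$.

With $V=\mathbf 1^T\tau_x/(\sigma^2n)$, these facts and (7) give $\|\Delta\|^2\lesssim n(\ln K_0+V)$. Since $K_0=\|\Delta\|^2/n+V$, we have $V\gtrsim K_0$ when $K_0$ is large. Jensen's inequality with weights $\tau_{x_j}/\mathbf 1^T\tau_x$, together with (E2), yields
$$\sum_i\ln\frac{(S\tau_x)_i}{\sigma^2}\ge m\ln\frac{Vn}m-2m\ge m\ln K_0-Cn.$$
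As $\delta>\rho$, this contradicts (7) for large $K_0$.

Thus $\mathcal E<K_0\sigma^2n$, and we may mix any $b_j$ with a small amount of another belief. The KL term is convex, and the other terms are smooth in the first two moments. It follows that $b_j$ minimizes $\mathrm{KL}(b_j\|p_x)+\mathbb E_{b_j}(t-r_j)^2/(2\tau_{r_j})$, with $r,\tau_r$ defined by (4). So $b_j$ is the posterior whose mean and variance are given by (2), and we obtain a fixed point.

**Part (b).** Let $\delta\ge16$. Constants now depend only on $\rho$. With high probability,
$$s_{\min}(A)^2\ge\tfrac12,\qquad \|A^Tw\|^2\le2n,\qquad \max_j\sum_iS_{ij}^2\le\frac4m,\qquad \sum_{j\notin Z}|x_j^\circ|^{-1/2}\lesssim n.$$

At any fixed point, $\tau_{r_j}\ge\sigma^2/2$ by (4). Put $f_j=(1-\pi_j)r_j/\tau_{r_j}$. Then $\sigma|f_j|\lesssim\sqrt L$ and $x_jf_j=\pi_j(1-\pi_j)u_j^2\ge0$. Since $1+1/\tau_{r_j}\le u_j^2/x_j^2$, we have $1-\pi_j\lesssim|u_j|e^{-u_j^2/2}/|x_j|$. Consequently
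$$x_jf_j\le u_j^2(1-\pi_j)^{1/2}\lesssim|x_j|^{-1/2}.$$

By (4) and (6), $\sigma(x+f)=A^T(w-A\Delta)$. Taking the inner product with $\Delta$ gives
$$\|A\Delta\|^2+x^Tf\le C\sqrt n\,\|\Delta\|+f^Tx^\circ.$$
Consider $j\notin Z$. If $|x_j|\ge|x_j^\circ|/2$, then $|f_jx_j^\circ|\lesssim|x_j^\circ|^{-1/2}$. Otherwise $|x_j^\circ|\le2\sigma|\Delta_j|$ and $|f_jx_j^\circ|\lesssim\sqrt L|\Delta_j|$. This is at most $\Delta_j^2/4$ unless $|\Delta_j|\lesssim\sqrt L$. In that last case the term is $O(L)$ and $|x_j^\circ|\lesssim\sigma\sqrt L$, which with high probability happens for at most $n/L$ indices. Therefore $\|\Delta\|^2+x^Tf\lesssim n$.

By (2), $d_j\le1+x_jf_j$. By (4),
$$\sum_i\frac{\tau_{p_i}}{\sigma^2+\tau_{p_i}}=\sum_jd_j\le Cn\le\frac m{128}$$
once $\delta\ge\delta_0$. So at most $m/64$ rows have $\tau_{p_i}>\sigma^2$. By Cauchy-Schwarz, these rows contribute at most $1/4$ to each $\|A_j\|^2$. Hence $\tau_{r_j}\le4\sigma^2$ and $\mathbf 1^T\tau_x\lesssim\sigma^2n$. Enlarging $K_0$ if necessary completes the proof. ∎

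## Appendix C: Proof of Lemma 1

We work on the events (E1)-(E7). The argument is deterministic, so it applies to all $K$-accurate fixed points simultaneously.

**Step 1: The variances.** Accuracy gives $\kappa:=\tau/\sigma^2\in[1,C]$, and the average of the $\tau_{p_i}$ is $O(\sigma^2)$. By (4), the arithmetic-geometric mean inequality and (E2),
$$\frac2{\sigma^2}\ge\frac1{\tau_{r_j}}\ge\frac{e^{-2}}{\sigma^2+m^{-1}\sum_i\tau_{p_i}}\gtrsim\frac1{\sigma^2}.$$
Thus (D1)-(D4) apply, and $\tau_{x_j}\lesssim L\sigma^2$. By (E2), $\|\tau_p-(\tau-\sigma^2)\mathbf 1\|=O_\sigma(1)$. Substituting in (4) gives $1/\tau_{r_j}=\|A_j\|^2/\tau+O_\sigma(n^{-1/2})$. Hence $\tau_{r_j}=(1+o(1))\tau$, and
$$1-\frac1\kappa=\frac1m\sum_jd_j+o(1).\tag{8}$$

**Step 2: Eliminating the large components.** Let $\phi=\sigma(r-x)./\tau_r=A^T(w-A\Delta)$ and $X=\|\Delta_{I^c}\|\lesssim\sqrt n$. By (6) and (D1), $|\phi_j|\le\sigma|x_j|+C\sqrt L$. Solving the equations indexed by $I$ gives
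$$\Delta_I=\zeta-A_I^+A_{I^c}\Delta_{I^c}-(A_I^TA_I)^{-1}\phi_I,\tag{9}$$
$$\phi_{I^c}+\eta\Delta_{I^c}=h+e,\qquad e:=-M\Delta_{I^c}+A_{I^c}^T(A_I^+)^T\phi_I.\tag{10}$$

Let $E=\{j\in I:|x_j|<\sigma^{3/4}/2\}$. By (6) and (D3), $\|\phi_I\|^2\lesssim L|E|+\sigma^2n$. On $E$ we have $|\Delta_j|\ge\sigma^{-1/4}/2$. So (9) and (E5) give $\sigma^{-1/2}|E|\lesssim X^2+L|E|+\sigma^2n$. Therefore
$$|E|\lesssim\sigma^{1/2}(X^2+\sigma^2n),\qquad\|\phi_I\|^2\lesssim L\sigma^{1/2}X^2+\sigma^2n.\tag{11}$$

**Step 3: A self-improving bound.** Put $\vartheta=\min\{\kappa\eta,1/(\kappa\eta)\}\in[c,1]$. For a constant $a\in(0,1)$, let $Z_a=\{j\in Z:u_j^2>aL\}$ and $J_a=W\cup Z_a$. We claim that, for any constant $a'$ with $0<a'\le\min\{0.99a\vartheta,\,2-2a,\,3/4\}$,
$$|J_a|+X^2\lesssim L\sigma^{a'}n.\tag{12}$$

For $j\in Z$, both $\phi_j$ and $\Delta_j$ have the sign of $r_j$. Moreover, $\phi_j+\eta\Delta_j$ equals $r_j/\sigma$ times a convex combination of $\sigma^2/\tau_{r_j}$ and $\eta$. Thus (10) gives
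$$\eta|\Delta_j|\le|h_j+e_j|,\qquad(h_j+e_j)^2\ge(1-o(1))\,\vartheta\eta u_j^2.\tag{13}$$
Since $\|h+e\|^2\lesssim n$, it follows that $|J_a|\lesssim n/L$. By (E3), $\|M_{J_aJ_a}\|^2\lesssim(\ln L)/L$.

On $Z\setminus Z_a$, (D3) gives $|\Delta_j|\lesssim\sqrt L\sigma^{1-a}$. Together with (10) and (11), this shows that
$$\|e_{J_a}\|^2\lesssim\big(\|M_{J_aJ_a}\|^2+L\sigma^{1/2}\big)X^2+L\sigma^{2-2a}n.\tag{14}$$

Let $\tilde h_j=h_j1\{h_j^2>a'\eta L\}$, so that $(h_j-\tilde h_j)^2\le0.99a\vartheta\eta L$. On $Z_a$, (13) then implies $\sqrt L+|\Delta_j|\lesssim|\tilde h_j+e_j|$. On $W$, (10) implies $|\Delta_j|\lesssim|\tilde h_j|+|e_j|+\sqrt L+\sigma|x_j|$. Sum the squares over $Z_a$, $W$ and $Z\setminus Z_a$, and use (E1), (E4) and (14):
$$L|Z_a|+X^2\lesssim L\sigma^{a'}n+\frac{\ln L}LX^2.$$
The last term can be absorbed on the left, which proves (12).

**Step 4: Parts (a) and (b).** Apply (12) with $a=1/2$ and a small constant $a'$. With (11), this gives $|J_{1/2}|+|E|\lesssim\sigma^cn$. Use (D1) on $J_{1/2}\cup E$ and (D3) elsewhere to obtain
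$$\|d-\mathbf 1_I\|+\|\varpi\|\lesssim\sigma^c\sqrt n.$$
This proves (b). By (8), it also gives $\kappa\eta=1+O(\sigma^c)$. Finally, (E2) and Cauchy-Schwarz give $\tau_{p_i}=\sum_jS_{ij}\tau_{r_j}d_j=(1-\eta+O(\sigma^c))\tau$, which completes (a).

**Step 5: Part (c).** Now $\vartheta=1-O(\sigma^c)$, so (12) applies with $(a,a')=(2/3,0.65)$ and with $(a,a')=(0.45,0.44)$. These choices give
$$X^2\lesssim L\sigma^{0.65}n,\qquad|J_{0.45}|\lesssim L\sigma^{0.44}n.$$
By (E3) and (14) with $a=0.45$,
$$\|e_W\|^2\lesssim\big(L^3\sigma^{1.09}+L^2\sigma^{1.15}+L\sigma^{1.1}\big)n\lesssim\sigma^{1.05}n.\tag{15}$$

Define $\psi(r,t)=\sigma(r-g_x(r,t))/t+\eta g_x(r,t)/\sigma$. For $j\in W$, equation (10) reads
$$\psi(r_j,\tau_{r_j})=\eta x_j^\circ/\sigma+h_j+e_j.$$
For $t=(1+o(1))\tau$, we have $\partial_r\psi=(1+O(L\sigma^c))/(\sigma\kappa)>0$, because $\kappa\eta=1+O(\sigma^c)$ and $d\le L$.

Let $\mathcal R$ be the interval of $r$ on which $|u-\sqrt\ell|\le1/(4\sqrt L)$, with $u,\ell$ evaluated at $\tau$. Its image under $\psi(\cdot,\tau)$ lies in $[0,C\sqrt L]$ and has length at least $c/\sqrt L$. Let $H$ be the middle third of this image.

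By (E6), at least $cn\sigma/\sqrt L$ indices $j\in W$ have $\eta x_j^\circ/\sigma+h_j\in H$. By (15), all but $O(L\sigma^{1.05}n)$ of them have $|e_j|\le|H|/2$. At the endpoints of $\mathcal R$, the increasing function $\psi(\cdot,\tau_{r_j})$ differs from $\psi(\cdot,\tau)$ by $o(1)$. So these indices have $r_j\in\mathcal R$, and (D2) gives $d_j\ge L/6$. ∎

## Appendix D: Proof of Theorem 2

We use the scaled perturbation $\xi=\Gamma^{1/2}\dot\omega$, where a dot denotes a first-order variation. Let $P$ be the orthogonal projector onto the range of $\Gamma^{1/2}B$, let $R=2P-\mathbf I$, and let $D=\operatorname{Diag}(d;d_z)$. Then (3) gives
$$T=\tfrac12\mathbf I+R\big(D-\tfrac12\mathbf I\big).$$
Since $R$ is orthogonal and $0\prec D\preceq L\mathbf I$, we have $\|T\|\le L$.

For $\mu=\lambda-\frac12\notin\{0,\pm\frac12\}$, define
$$G=(\mu R+\tfrac12\mathbf I)^{-1}=\frac{\mu R-\frac12\mathbf I}{\mu^2-\frac14},\qquad Q(\mu)=\mu\mathbf I+\frac{D-\frac12\mathbf I}{2\mu}-D^{1/2}RD^{1/2}.$$
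Direct calculation gives $\lambda\mathbf I-T=R(G^{-1}-D)$ and $\mathbf I-D^{1/2}GD^{1/2}=\mu Q/(\mu^2-\frac14)$. So these eigenvalues of $T$ correspond, with multiplicity, to the zeros of $\det Q$. The Woodbury identity gives
$$(\lambda\mathbf I-T)^{-1}=GR+\Big(\mu-\frac1{4\mu}\Big)GD^{1/2}Q^{-1}D^{1/2}GR.\tag{16}$$
For $|\mu|\ge\sqrt L$ and $\operatorname{Im}\mu>0$,
$$\operatorname{Im}Q=\operatorname{Im}\mu\,\Big(\mathbf I-\frac{D-\frac12\mathbf I}{2|\mu|^2}\Big)\succeq\frac{\operatorname{Im}\mu}2\,\mathbf I.\tag{17}$$
Thus $Q$ is invertible there, which proves the claim about non-real eigenvalues.

Let $J=\{j\le n:d_j\ge L/6\}$. By Lemma 1(a), the upper-left $n\times n$ block of $P$ is within $O(\sigma^c)$ of $(\mathbf I+\frac\delta\rho A^TA)^{-1}$ in operator norm. By (E7) and Lemma 1(c),
$$\operatorname{tr}R_{JJ}=(2\chi-1+O(\sigma^c))\,|J|.$$
Put $c_0=|2\chi-1|>0$, and suppose first that $2\chi>1$. Since $\|R_{JJ}\|\le1$, at least $c_0|J|/4$ eigenvalues of $R_{JJ}$ are at least $c_0/2$. Apply $D^{-1/2}$ to the span of their eigenvectors. On the resulting subspace,
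$$v^TD^{1/2}RD^{1/2}v\ge\frac{c_0L}{12}\|v\|^2.$$
Hence $Q(c_0L/13)$ has at least $c_0|J|/4$ negative eigenvalues. For real $\mu$ the matrix $Q(\mu)$ is symmetric, and it is positive definite for large $\mu$. So $\det Q$ has at least that many zeros beyond $c_0L/13$.

If $2\chi<1$, replace $(\mu,R)$ by $(-\mu,-R)$, which changes $Q$ to $-Q$. In both cases the eigenvalues obtained have the stated sign and magnitude at least $\Lambda_*:=c_0L/14$. ∎

## Appendix E: Proof of Theorem 3

### 1) Linearization

Fix a $K$-accurate fixed point and put $\nu=\dot\gamma./\gamma=(\nu_r;\nu_p)$. Differentiating (3) and using $g=Bv^+$ gives
$$\xi^+=T\xi+R(\alpha.\nu)-(\mathbf I-P)(\beta.\nu)+\beta.\nu^+,\qquad\nu^+=(1-\theta)\nu+\theta Y,\tag{18}$$
where $\alpha=\gamma^{3/2}.\partial_\gamma g$ and $\beta=\gamma^{1/2}.(g-\omega)$. The vector $Y=(Y_r;Y_p)$ is given by
$$\begin{aligned}Y_p&=-S\big(\tau_r.(k^r.\xi_r-k^\tau.\nu_r)\big)./\tau_p,\\ Y_r&=\tau_r.S^T\big([(1-2d_z).Y_p+d_z.d_z.\nu_p]./\tau_p\big),\end{aligned}\tag{19}$$
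with $k^r=\sqrt\tau\,\partial_rd$ and $k^\tau=\partial_\tau(\tau d)$ evaluated componentwise at $(r_j,\tau_{r_j})$.

By Lemma 1, all entries of $\tau_r$ and $\tau_p$ are comparable to $\sigma^2$. The two blocks of $\beta$ are bounded diagonal scalings of $A^T(w-A\Delta)$ and $w-A\Delta$. The output block of $\alpha$ is $-d_z.\beta_p$. Together with (D4) and Lemma 1(b), this gives
$$\|\alpha\|+\|\beta\|+\|k^\tau\|\lesssim\sqrt n,\qquad\|k^r\|\lesssim\sigma^c\sqrt n.\tag{20}$$

### 2) An estimate for bounded orbits

For $\Lambda>1$, write $\|\xi\|_\Lambda^2=\sum_{t\ge0}\Lambda^{-2t}\|\xi_t\|^2$ and $\hat\xi(\lambda)=\sum_t\xi_t\lambda^{-t}$. By Parseval, $\|\xi\|_\Lambda$ is the $L^2$ norm of $\hat\xi$ for the uniform measure on $|\lambda|=\Lambda$.

Let $\mathcal M$ be a matrix with no eigenvalue on this circle, and let $\Pi_s$ be its spectral projector for the eigenvalues inside. If a bounded sequence satisfies $\xi_{t+1}=\mathcal M\xi_t+f_t$, then for any matrix $\mathcal O$,
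$$\|\mathcal O\xi\|_\Lambda\le C_{\mathcal M,\mathcal O,\Lambda}\|\Pi_s\xi_0\|+\|\mathcal O(\lambda\mathbf I-\mathcal M)^{-1}\hat f\|_{L^2}.\tag{21}$$
Indeed, $\hat\xi=(\lambda\mathbf I-\mathcal M)^{-1}(\lambda\xi_0+\hat f)$. The contribution of $(\mathbf I-\Pi_s)\xi_0$ contains only positive powers of $\lambda$, and $\hat\xi$ contains none. Projecting onto the nonpositive powers gives (21).

### 3) Part (a), Gaussian ensemble

Replace $\nu$ by $\varrho.\nu$, where $\varrho=1+|\alpha|+|\beta|$. Then (18) has matrix $J_\theta^0+\theta J^1$. Here $J_\theta^0$ is block upper triangular, with diagonal blocks $T$ and $(1-\theta)\mathbf I$ and norm $O(L)$. The matrix $J^1$ collects the terms containing $Y$.

By (E2) and (19), each row of the map $(\xi,\nu)\mapsto Y$ has norm $O_\sigma(n^{-1/2})$. Since $\|\varrho\|^2\lesssim n$, the Frobenius norm of $J^1$ is $O_\sigma(1)$.

Let $\mathcal M$ be the product of these matrices over one period, of length $N'\le N$. Fix an even integer $k$. In the expansion of $\mathcal M^k$, each term containing $J^1$ has bounded Frobenius norm, and hence trace $O_{\sigma,k,N}(\sqrt n)$. Theorem 2 therefore gives
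$$\operatorname{tr}\mathcal M^k\ge\frac{cn\sigma}{\sqrt L}\Lambda_*^{kN'}-(n+m)\big(\sqrt L+\tfrac12\big)^{kN'}-O_{\sigma,k,N}(\sqrt n).$$
For small $\sigma$, we have $\Lambda_*\ge2(\sqrt L+\frac12)$. Choose $k$ large in terms of $\sigma$, and then $n$ large. The trace then exceeds $2(n+m)$, the dimension of $\mathcal M$. So $\mathcal M$ has spectral radius greater than one.

Choose $\Lambda$ strictly between one and this radius, avoiding the moduli of the eigenvalues. Take two orbits that stay in a small ball $U$, and let $\xi_t$ be their full difference after $t$ periods. Then $\xi_{t+1}=\mathcal M\xi_t+f_t$ with $\|f_t\|\le\epsilon\|\xi_t\|$, where $\epsilon\to0$ as $U$ shrinks.

For small $U$, (21) with $\mathcal O=\mathbf I$ gives $\|\xi_0\|\le2C_{\mathcal M,\mathbf I,\Lambda}\|\Pi_s\xi_0\|$. The states whose orbits stay in $U$ thus lie on a Lipschitz graph over a subset of a proper subspace, and form a null set. Shrinking $U$ to serve all $N'$ shifts of the schedule covers every $t_0$.

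### 4) A resolvent bound

For arbitrary schedules we need a circle on which certain entries of the resolvent are small. Let $a,f_1,\dots,f_4$ be real vectors. We claim that there is $\Lambda\in(\Lambda_*/2,\Lambda_*)$ such that $T$ has no eigenvalue on $|\lambda|=\Lambda$ and
$$\sup_{|\lambda|=\Lambda}|a^T(\lambda\mathbf I-T)^{-1}f_i|\lesssim\|a\|\,\|f_i\|/L,\qquad i\le4.\tag{22}$$

For a real vector $v$, let $q(\mu)=v^TQ(\mu)^{-1}v$. The map $z=\mu+L/\mu$ sends $\{|\mu|>\sqrt L,\ \operatorname{Im}\mu>0\}$ conformally onto the upper half-plane. By (17), $q$ is holomorphic there with $\operatorname{Im}q\le0$. Also $zq\to\|v\|^2$ at infinity. By the Herglotz representation, $q$ is the Cauchy transform, in the variable $z$, of a positive measure of mass $\|v\|^2$.

The weak-type inequality for the nontangential maximal function of a Cauchy transform [20, Chs. I and III] states that, for an absolute constant $C$ and all $s>0$,
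$$\operatorname{Leb}\Big\{t\in\mathbb R:\sup_{|z-t|\le2\operatorname{Im}z}|q|>s\|v\|^2\Big\}\le C/s.\tag{23}$$

Let $\mu_\pm=\pm\Lambda-\frac12$ and $t_\pm=\mu_\pm+L/\mu_\pm$. On the upper half of $|\lambda|=\Lambda$, the nearer of the points $\mu_\pm$ satisfies $|\mu-\mu_\pm|\le\sqrt2\operatorname{Im}\mu$. Since $L/|\mu|^2=O(1/L)$, this implies $|z-t_\pm|\le2\operatorname{Im}z$. Moreover, $|dt_\pm/d\Lambda|\ge1/2$, and $\Lambda$ ranges over an interval of length $\Lambda_*/2\gtrsim L$.

Apply (23) with $s=C'/L$ and $C'$ large. For any bounded number of vectors $v$, we find one $\Lambda$, avoiding the eigenvalues, with $|q|\lesssim\|v\|^2/L$ on the upper half-circle. The lower half follows by conjugation. By polarization, we can thus arrange that $|v^TQ^{-1}v'|\lesssim\|a\|\,\|f_i\|$ for
$$v\in\{D^{1/2}a,\ D^{1/2}Ra\},\qquad v'\in\{D^{1/2}f_i,\ D^{1/2}Rf_i\}.$$
On the circle, $G$ is a combination of $R$ and $\mathbf I$ with coefficients $O(1/L)$. Substituting in (16) proves (22).

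### 5) Part (a), sign ensemble

Here $S=\mathbf 1\mathbf 1^T/m$, so $\tau_r$ and $\tau_p$ are constant vectors at the fixed point. By (19), $Y$ lies in the plane $\mathcal V$ spanned by $(\mathbf 1;0)$ and $(0;\mathbf 1)$. With $a=(k^r;0)/\sqrt n$, (20) gives
$$\|Y\|\lesssim|a^T\xi|+\|\nu\|,\qquad\|a\|\lesssim\sigma^c.\tag{24}$$
Apply the maps $\nu\mapsto R(\alpha.\nu)-(\mathbf I-P)(\beta.\nu)$ and $\nu\mapsto\beta.\nu$ to the normalized versions of these two vectors. This produces $f_1,\dots,f_4$, all of norm $O(1)$ by (20). Choose $\Lambda$ as in (22), and let $\Pi_s$ be the corresponding projector for $T$. By Theorem 2, $\Pi_s\ne\mathbf I$.

Take two orbits that stay in a small ball $U$ from time $t_0$ on, and relabel $t_0$ as $0$. Their scaled difference $(\xi_t,\nu_t)$ satisfies (18) up to errors of norm at most $\epsilon\|(\xi_t,\nu_t)\|$. Here $\epsilon\to0$ as $U$ shrinks, uniformly in $\theta\in[0,1]$. Put
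$$\Xi=\|\Pi_s\xi_0\|+\|\nu_0\|+\epsilon\|(\xi,\nu)\|_\Lambda.$$
Let $O_*(\cdot)$ hide constants that may depend on the instance and the fixed point, but not on $\epsilon$, the schedule or the orbits.

Up to the errors, the component of $\nu_t$ orthogonal to $\mathcal V$ is multiplied by $1-\theta^t$ at each step. Its $\Lambda$-norm is therefore $O_*(\Xi)$. Next, (24) gives $\|\nu_{t+1}\|\le C\|\nu_t\|+C|a^T\xi_t|$ up to the errors. Since $\Lambda\ge2C$ for small $\sigma$,
$$\|\nu\|_\Lambda\le\|a^T\xi\|_\Lambda+O_*(\Xi).$$

Now apply (21) with $\mathcal M=T$ and $\mathcal O=a^T$. The $\mathcal V$-components of $\nu_t$ and $\nu_{t+1}$ enter (18) along $f_1,\dots,f_4$. Shifting a sequence by one step costs at most a factor $\Lambda\lesssim L$. So (22) and (24) give
$$\|a^T\xi\|_\Lambda\le C\sigma^c\|\nu\|_\Lambda+O_*(\Xi).$$
For small $\sigma$, the last two inequalities imply $\|\nu\|_\Lambda=O_*(\Xi)$. Then (21) with $\mathcal O=\mathbf I$ gives $\|\xi\|_\Lambda=O_*(\Xi)$. Taking $\epsilon$ small, we conclude that
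$$\|(\xi_0,\nu_0)\|=O_*\big(\|\Pi_s\xi_0\|+\|\nu_0\|\big).$$
The states whose orbits stay in $U$ again lie on a Lipschitz graph of positive codimension.

### 6) Part (b)

We show that, for $\theta<1$, preimages of null sets under (3) are null. The map $(\omega,\gamma)\mapsto(\gamma^+.\omega^+,\gamma^+)$ is real analytic on the connected set $\Omega$. Where $\gamma^+>0$, it differs from (3) by a diffeomorphism. So it suffices to find one point with $\gamma^+>0$ at which (3) has a nonsingular Jacobian.

Take $p=0$, $\gamma_r=2\cdot\mathbf 1$, $\gamma_p=s\mathbf 1$ and $r=t\mathbf 1$, and let $t\to\infty$. The block $\partial\gamma^+/\partial\omega$ decays faster than any power of $t$, while the other blocks grow at most polynomially. Hence the determinant tends to the product of the determinants of the two limiting diagonal blocks.

For large $s$, we have $\gamma^+>0$ and $\frac12\mathbf I\prec D\prec\mathbf I$ in this limit. The first diagonal block is similar to
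$$\big[P+\operatorname{Diag}(\gamma./\gamma^+)(\mathbf I-D)(2D-\mathbf I)^{-1}\big](2D-\mathbf I),$$
which is a product of two positive definite matrices. As $s\to\infty$, the determinant of the second block tends to
$$(1-\theta)^m\det\Big((1-\theta)\mathbf I+\frac\theta9S^T\operatorname{Diag}(\Phi_p)^2S\Big)>0.$$
This provides the required point.

Finally, countably many of the neighborhoods in part (a) cover all $K$-accurate fixed points. An orbit that converges to one of these points remains in one of these neighborhoods after some time $t_0$. Its initial state therefore lies in a countable union of preimages of null sets. ∎

## References

[1] S. Rangan, A. K. Fletcher, P. Schniter, and U. S. Kamilov, "Inference for generalized linear models via alternating directions and Bethe free energy minimization," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017; arXiv:1501.01797.

[2] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, vol. 106, 2009.

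[3] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," *Proc. IEEE ISIT*, 2011.

[4] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," arXiv:1402.3210.

[6] F. Caltagirone, F. Krzakala, and L. Zdeborová, "On convergence of approximate message passing," arXiv:1401.6384.

[7] S. Rangan, P. Schniter, E. Riegler, A. K. Fletcher, and V. Cevher, "Fixed points of generalized approximate message passing with arbitrary matrices," arXiv:1301.6295.

[8] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, "Variational free energies for compressed sensing," *Proc. IEEE ISIT*, 2014.

[9] C. Kurisummoottil Thomas, Z. Zhao, and D. Slock, "Towards convergent approximate message passing by alternating constrained minimization of Bethe free energy," *Proc. IEEE ITW*, 2023.

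[10] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," arXiv:1709.05747.

[11] C. Park, S. Shoushtari, W. Gan, and U. S. Kamilov, "Convergence of nonconvex PnP-ADMM with MMSE denoisers," arXiv:2311.18810.

[12] R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, "On plug-and-play regularization using linear denoisers," arXiv:2105.05177.

[13] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751.

[14] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

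[16] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[17] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[19] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] J. B. Garnett, *Bounded Analytic Functions*, rev. ed. Springer, 2007.
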